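# LTLf Synthesis with Lookback beyond Bounded Realizability: A Classification by Loop Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In LTLf modulo theories with lookback, a specification relates the current values of data variables to their previous values. Over linear arithmetic realizability is undecidable, and the known fixpoint procedure is complete only if the agent can win within a bounded number of steps.

We give a decision procedure that needs no such bound, together with matching undecidability results. We describe a class of specifications by two parameters. The first is a *pattern*, which records the variables that an automaton for the specification remembers and those it leaves unchanged. The second is a set of permitted coefficient vectors, which includes those of difference constraints. A pattern has *loop width* at most $w$ if every closed walk passes a point where at most $w$ of the variables it modifies are remembered.

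Over the integers, the rationals and the reals, realizability for such a class is decidable if and only if the loop width is 0, or it is 1 and all constraints are octagonal. The same criterion holds for bounded realizability and for infinite traces. The decidable classes allow any number of unbounded variables for both players, and we compute controllers with finitely many registers for them. We also show that bounded lookback, an earlier structural restriction, does not ensure decidability.

## 1 Introduction

Reactive synthesis asks for a controller that enforces a temporal specification whatever the environment does. For LTL over finite traces (LTLf), this amounts to a reachability game on a finite automaton [9]. Specifications that mention counters, positions or budgets need more than propositions, and LTLf modulo theories [13] therefore uses first-order constraints as atoms. If each arithmetic constraint speaks about a single instant, synthesis reduces to the propositional case [21]. To describe how data evolve, however, constraints need *lookback*: access to the previous value $\overline v$ of a variable $v$. Synthesis is then undecidable even for the integers with order alone [5, 12].

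Winkler [28] gave a fixpoint procedure for LTLf synthesis with lookback. It is complete for *bounded* realizability, where the agent must win within a number of steps fixed in advance, and she asked whether this restriction can be lifted. The restriction matters. Even counting down from an input takes unboundedly many steps, and so does the following task.

**Example 1.** A lift evacuates a building. The environment calls it to floor $x$ and holds the call until the lift, whose position $y$ the agent controls, arrives. The next call comes from a lower floor. This assumption reads
$$\chi=\mathsf G\big(x\ge0\wedge(x\ne y\to\mathsf X_{\mathsf w}\,x=\overline x)\wedge(x=y\to\mathsf X_{\mathsf w}\,x<\overline y)\big).$$
The lift moves at most one floor per step and must eventually serve floor 0:
$$\psi=\chi\to\big(\mathsf X_{\mathsf w}\mathsf G(|y-\overline y|\le1)\wedge\mathsf F(x=0\wedge y=0)\big).$$
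Over $\mathbb Z$, $\psi$ is realizable but not boundedly realizable. Over $\mathbb Q$ it is unrealizable, because the calls can decrease forever.

Here two unbounded variables change unboundedly often, which normally suffices to simulate a counter machine. But $x$ is constant while the lift travels, and only $y$ must be remembered when it arrives. So every loop has a moment at which at most one of the values it modifies is remembered. We say that the property has *loop width* 1.

Our procedure cuts the game at such moments. At each cut, the agent promises a set of values with which the play may return to the cut. Whether she can keep a promise is a simpler game, which we solve recursively. The game of successive promises is played on a single line, and we solve it in monadic second-order logic (MSO).

We make three contributions.

1. We solve the synthesis problem for properties of loop width at most 1 with octagonal constraints ($\pm t\pm t'\le c$), over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, on finite and infinite traces, with no bound on the strategy length. We also decide whether such a bound exists.
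2. We classify all classes given by a lookback pattern and a set of coefficient vectors that includes difference constraints. Such a class is decidable exactly if it has loop width 0, or has loop width 1 and is octagonal (Thm. 2).
3. We show that the class of width 1 has non-elementary complexity. We also show that realizability is undecidable for properties with 1-bounded lookback, so that [28, Thm. 6] cannot hold as stated.

The classification concerns classes. A single property outside the decidable classes may of course be easy. Languages that lack general difference constraints, such as the monotonicity and periodicity constraints of [28], are outside its scope.

Sec. 2 fixes notation. Sec. 3 introduces loop width and the synthesis procedure, Sec. 4 proves the classification, and Sec. 5 concludes. Three proofs are in the appendix.

**Related work.** Decidable synthesis with comparisons across instants is known for dense orders and for games in which one player's use of data is restricted [5, 12, 28], and for periodicity constraints [28]. With counters, it is known for one-counter games [22, 17] and for single-sided games on vector addition systems [1]. For satisfiability, Demri and Gascon [10] classified LTL with difference constraints by the number of variables and the comparison distance; two variables already give undecidability. Solvers based on acceleration or refinement [16, 3] handle many games with unbounded strategies, but need not terminate. Feedback freedom [8] and bounded lookback [14] restrict dependencies along single traces, for verification and monitoring. Loop width 0 is a restriction in the same spirit, and is the easy case of our classification.

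Our proofs build on several earlier ideas. Promises are modelled on Walukiewicz's reduction for pushdown games [26]. Treating frozen values as parameters of monadic fixpoints is how automata with nested pebbles are shown to be regular [15, 19]. Two-way automata on the line of counter values were used for parametric one-counter machines in [6]. The passage from $\mathbb Q$ to $\mathbb Z$ is a region construction [2], and the link between boundedness and saturation goes back to [4]. Lem. 7 is a game version of the undecidability of MSO with a function such as $n\mapsto2n$ [25]. What is new, to our knowledge, is the criterion of loop width, its exactness, and the synthesis of controllers for all patterns that satisfy it.

## 2 Background

**Properties.** Fix a domain $D\in\{\mathbb Z,\mathbb Q,\mathbb R\}$ and a finite set of variables $V=X\uplus Y$, with lookback variables $\overline V$. An *atom* is an expression
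$$a_1t_1+\dots+a_kt_k\odot c,$$
where the $t_i\in V\cup\overline V$ need not be distinct, $a_i\in\mathbb Z\setminus\{0\}$, $c\in\mathbb Z$, and ${\odot}\in\{<,\le,=,\ge,>\}$. Its *form* is $(a_1,\dots,a_k)$. *Difference atoms* have form $(1)$ or $(1,-1)$.

A *constraint language* $\Gamma$ is a set of forms that contains these two. It is *octagonal* if all its forms are of the type $(a)$ or $(a,\pm a)$. Over $\mathbb Z$ one may also admit congruences $t\equiv_m c$; all results hold with or without them.

A *property over* $\Gamma$ is an LTLf or LTL formula whose atoms have forms in $\Gamma$. The semantics is the usual one [28]: $\overline v$ denotes the value of $v$ at the preceding instant, and $\mathsf X$ and $\mathsf X_{\mathsf w}$ are the strict and the weak next operator.

**Reactive synthesis.** In each round the environment chooses values for $X$, and then the agent chooses values for $Y$. An LTLf property is *realizable* if the agent has a strategy under which every play has a non-empty prefix that satisfies it. It is *boundedly realizable* if, in addition, these prefixes can be taken of bounded length. An LTL property is realizable if she can ensure that the infinite play satisfies it.

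**Automata.** An *automaton* $\mathcal A$ has finitely many states, among them an initial state $q_0$ and two sinks $\top$ and $\bot$. Each non-sink state $q$ has a priority $\Omega(q)\in\mathbb N$ and finitely many transitions $(q,\gamma,q')$. The *guards* $\gamma$ are formulas over $V\cup\overline V$. The guards leaving a state are mutually exclusive and exhaustive, and those leaving $q_0$ have no lookback.

The agent wins a play if its run reaches $\top$, or if the run reaches no sink and the largest priority seen infinitely often is even. In a *reachability automaton* all priorities are 1.

By reading atoms as propositions, one obtains for each LTL property an automaton whose winning plays are its models. For an LTLf property one obtains a reachability automaton that enters $\top$ at the end of the shortest satisfying prefix [9]. Any automaton with the respective feature is an automaton *for* the property.

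A *configuration* $(q,\alpha)$ consists of a state and the assignment of the previous round. The *winning region* $W_q$ is the set of all $\alpha$ such that the agent wins from $(q,\alpha)$.

A *controller* is a strategy with finitely many registers, given by two definable functions. The first initialises the registers from the starting configuration. The second maps the configuration, the registers and the environment's move to the agent's move and new register values. A controller is *winning* if it wins from every winning configuration. These notions make sense over any structure $M$ in place of $D$.

**Monadic second-order logic.** We use the following facts.

- **(F1)** Each MSO formula over $(\mathbb N,<)$ can be translated into a Büchi automaton that accepts the encodings of its models. Hence this MSO theory is decidable [7]. If all free variables are first-order, the formula is effectively equivalent to a Boolean combination of difference atoms and congruences, since the behaviour of an automaton on a block of blank letters is ultimately periodic in the length of the block.
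- **(F2)** For each MSO formula $\varphi(Z,S)$ over $(\mathbb N,<)$, where $Z$ and $S$ are tuples of sets, there is an MSO formula that selects a unique $S$ with $\varphi(Z,S)$ whenever one exists [23, 18]. By (F1), it can be found by search.
- **(F3)** In a parity game with finitely many priorities, each player has one positional strategy that wins from all her winning positions [11, 29]. The set of these positions is MSO-definable in the game graph [27].
- **(F4)** The MSO theory of the class of countable linear orders is decidable [20].

## 3 Reactive synthesis approach

We first record which values an automaton remembers and which it leaves unchanged.

**Definition 1 (Pattern).** A *pattern* $\Pi$ is a finite directed multigraph. Each node $n$ carries a finite set $L(n)$ of *live* variables, and each edge $e\colon n\to n'$ carries a set $K(e)\subseteq L(n)\cap L(n')$ of *kept* variables. Each variable belongs to one of the players.

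An automaton *follows* $\Pi$ if it comes with a graph homomorphism $h$ from its non-sink states, and the transitions between them, to $\Pi$ such that:

- **(P1)** guards leaving $q$ mention $\overline v$ only if $v\in L(h(q))$;
- **(P2)** the guard of a transition mapped to $e$ implies $v=\overline v$ for all $v\in K(e)$.

The automaton may have any number of states, and any number of further variables without lookback. Every automaton follows its *own pattern*. This is its graph of non-sink states, with the smallest live sets that (P1) permits and the largest kept sets that (P2) permits.

**Definition 2 (Loop width).** For a non-empty closed walk $\rho$ in $\Pi$, let $K(\rho)$ be the set of variables kept by all its edges. The *width* of $\rho$ is
$$\min\{\,|L(n)\setminus K(\rho)| : n\text{ lies on }\rho\,\}.$$
The *loop width* $\mathrm{lw}(\Pi)$ is the largest width of such a walk, or 0 if there is none.

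**Example 2.** The natural automaton for Ex. 1 has one state with two live variables: the state in which the lift is travelling and has so far obeyed the speed limit. Its self-loop keeps $x$, so the loop width is 1. The running example of [28], and its example of unbounded realizability [28, Ex. 1 and 9], also have loop width 1.

Loop width does not limit the number of variables that change. Let the environment hold $x_1,\dots,x_n\in\mathbb N$ and repeat two steps. First it announces an index $i$, keeping $x_1,\dots,x_i$ and discarding the rest. Then it keeps $x_1,\dots,x_{i-1}$, decreases $x_i$, and chooses $x_{i+1},\dots,x_n$ afresh. It loses if it cannot do so. On any closed walk, the node that follows the smallest announced index witnesses width 1. The agent wins, but the environment can delay this along any descending sequence in $\omega^n$.

The main result of this section is that small loop width makes winning regions definable.

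**Theorem 1.** *Let $\mathcal A$ be an automaton over a structure $M$ that follows $\Pi$.*

1. *Suppose $\mathrm{lw}(\Pi)\le1$, $M=(\mathbb N,<)$, and the guards are MSO formulas. Then one can compute MSO definitions of the winning regions and of a winning controller.*
2. *Suppose $\mathrm{lw}(\Pi)\le1$ and $\mathcal A$ is a reachability automaton with MSO guards. Then one can compute MSO definitions of the winning regions that do not depend on $M$.*
3. *Suppose $\mathrm{lw}(\Pi)=0$ and the guards are first-order. Then one can compute first-order definitions of the winning regions that do not depend on $M$. If $M$ is $(D,+,<,1)$, one can also compute a first-order winning controller.*

For the induction we allow guards to contain *parameters*: free set variables in (1) and (2), and free Boolean variables in (3). The computed definitions contain the same parameters and are correct for all their values.

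The induction rests on the following observation.

**Lemma 1.** *Let $\Pi$ be strongly connected with at least one edge, and let $P$ be the set of variables kept by all edges. Then some node $n$ satisfies $|L(n)\setminus P|\le\mathrm{lw}(\Pi)$.*

*Proof.* Apply Def. 2 to a closed walk through all edges. ∎

This also yields a polynomial-time test for $\mathrm{lw}(\Pi)\le w$. Take a strongly connected component that has an edge, find a node with $|L(n)\setminus P|\le w$ in it, delete the edges of the component that enter $n$, and repeat. If no such node exists, the loop width exceeds $w$. If the process removes all cycles, every closed walk has width at most $w$: when it first loses an edge, it lies in the component, keeps $P$ and visits $n$.

**Promises.** Let $\Pi$, $P$ and $n$ be as in Lem. 1, with $\mathrm{lw}(\Pi)\le1$. Choose a variable $u\notin P$ with $L(n)\subseteq P\cup\{u\}$, adding a dummy variable if necessary. Let $C=h^{-1}(n)$.

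By (P2), the tuple $p$ of values of $P$ does not change before a sink is reached. By (P1), the game from a state $c\in C$ depends only on $p$ and the value $i$ of $u$.

Cut a play after each transition into $C$. The pieces are its *segments*. The last segment, if there is one, is *unfinished*: it is infinite or ends in a sink. A finished segment has an *outcome* $(c,k,i)$, where $c$ is the state it reaches, $k$ is the largest priority of a state it leaves, and $i$ is its final value of $u$. A *promise* $A$ is a set of outcomes. We represent it by the finitely many sets $A_{c,k}=\{i:(c,k,i)\in A\}$.

The *inner automaton* $\mathcal B$ plays one segment, with $A$ as a new parameter. Its non-sink states are the pairs $(q,k)$, where $k$ is a priority of $\mathcal A$, and $(q,k)$ has priority $\Omega(q)$. A transition $(q,\gamma,q')$ of $\mathcal A$ gives the following transitions from $(q,k)$:

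- if $q'$ is a sink, one to $q'$ with guard $\gamma$;
- if $q'\in C$, one to $\top$ with guard $\gamma\wedge u\in A_{q',k}$, and one to $\bot$ with guard $\gamma\wedge u\notin A_{q',k}$;
- otherwise, one to $(q',\max(k,\Omega(q')))$ with guard $\gamma$.

Then $\mathcal B$ follows the pattern obtained from $\Pi$ by deleting the edges into $n$. Let $\Phi_q(\alpha,A)$ state that the agent wins $\mathcal B$ from $((q,\Omega(q)),\alpha)$. In words, she can ensure that the segment either finishes with an outcome in $A$, or is unfinished and won. For $c\in C$ we write $\Phi_c(p,i,A)$.

For part (3) of Thm. 1 we have $L(n)=P$, and we drop $u$ and $i$ throughout. Each $A_{c,k}$ is then a Boolean parameter.

**Definition 3 (Promise game).** The game $G(p)$ has positions $(c,i)\in C\times M$. At $(c,i)$ the agent chooses a promise $A$ with $\Phi_c(p,i,A)$. The environment chooses $(c',k,i')\in A$, the priority $k$ is emitted, and the game continues at $(c',i')$. A player who cannot move loses. Infinite plays are decided by the parity condition.

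**Lemma 2.** *Let $A^*(p)$ consist of all outcomes $(c,k,i)$ such that the agent wins $G(p)$ from $(c,i)$. Let $\alpha$ assign $p$ to $P$. Then she wins $\mathcal A$ from $(q,\alpha)$ iff $\Phi_q(\alpha,A^*(p))$.*

*Proof.* ($\Leftarrow$) She plays the first segment with a winning strategy of $\mathcal B$ for $A^*(p)$. If this segment finishes, it reaches a winning position of $G(p)$. Before each further segment, she asks her winning strategy in $G(p)$ for a promise, and plays the segment with a winning strategy of $\mathcal B$ for that promise. She treats the outcome as the environment's move in $G(p)$.

If there are infinitely many segments, their outcomes form a winning play of $G(p)$, and the largest priority seen infinitely often is the same in both plays. Otherwise the last segment is unfinished and won in $\mathcal B$, so the play is won in $\mathcal A$.

($\Rightarrow$) For a winning strategy $\sigma$, let $A(\sigma)$ be the set of outcomes of its finished first segments. Then $\sigma$ wins $\mathcal B$ for every promise that contains $A(\sigma)$. So it suffices to show $A(\sigma)\subseteq A^*(p)$.

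Given $(c,k,i)\in A(\sigma)$, fix a first segment with this outcome. After it, the remainder $\sigma'$ of $\sigma$ is again winning. Hence the agent may promise $A(\sigma')$ at $(c,i)$. When the environment picks an outcome, she again fixes a segment that produces it, and so on. She is never stuck. In an infinite play, the chosen segments concatenate to a play of $\sigma$, so the parity condition holds. ∎

**Solving the promise game.** A move in $G(p)$ is a possibly infinite set. Over $\mathbb N$, we let the agent reveal it one element at a time.

**Lemma 3.** *In each setting of Thm. 1, suppose the $\Phi_c$ are given in the respective logic. Then one can compute a definition of $A^*(p)$ in that logic. In settings (1) and (3), one can also define a positional strategy that wins $G(p)$ from all winning positions.*

*Proof.* In setting (3), $G(p)$ is a finite parity game. It is determined by the truth values of the finitely many formulas $\Phi_c(p,A)$. We solve it for each combination of truth values.

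In setting (2), all infinite plays are lost. So the winning positions form the least set $S\subseteq C\times M$ with the following property: $(c,i)\in S$ whenever $\Phi_c(p,i,A)$ holds for some $A$ whose outcomes all lead into $S$. This is an MSO definition.

Consider setting (1). Encode $p$, $i$, $A$ and the parameters as an $\omega$-word. Its $j$-th letter says which entries of $p$ equal $j$, and which parameters and sets $A_{c',k}$ contain $j$. The letter is *marked* iff $j=i$. By (F1), some Büchi automaton $\mathcal N_c$ accepts exactly the words that satisfy $\Phi_c$. A transition of $\mathcal N_c$ *fits* $j$ if its letter describes $p$ and the parameters at $j$ correctly.

We define a *local game*. At the start position $(c,i)$, the agent names a state of $\mathcal N_c$, meant as the state just before letter $i$. The environment then chooses one of two scans.

- *Right.* For $j=i,i+1,\dots$, the agent extends the run forwards by a transition that fits $j$. The first letter must be marked and all later ones unmarked.
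- *Left.* For $j=i-1,\dots,0$, she extends the run backwards by a transition that fits $j$ and has an unmarked letter. At the end she wins iff the run begins in an initial state.

She loses if she cannot move. After each transition the environment may let the scan continue. Alternatively, if the letter claims $j\in A_{c',k}$, it may *jump* to the start position $(c',j)$. Such a jump has priority $k+4$. A step to the right into an accepting state has priority 2, and all other steps have priority 1. So a play with infinitely many jumps is decided by its jumps, and any other infinite play by Büchi acceptance.

If the agent wins $G(p)$ from $(c,i)$, she wins the local game from there. At each start position she fixes an accepting run for her promise, and reveals it as asked.

Conversely, let $\sigma$ be a positional strategy that wins the local game from all winning positions, and let $(c,i)$ be one of them. The two plays of $\sigma$ from $(c,i)$ without jumps together spell an accepting run of $\mathcal N_c$. The word of this run encodes a promise $A_\sigma(c,i)$ with $\Phi_c(p,i,A_\sigma(c,i))$. The outcomes in this promise are exactly the available jumps. Hence each play of $G(p)$ under $A_\sigma$ lifts to a play of $\sigma$ with the same jumps, and $A_\sigma$ wins $G(p)$ from $(c,i)$.

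It remains to check definability. A position of the local game consists of one number $j$ and finite information; a scan need not remember $i$. A move changes $j$ by at most 1, and its legality is definable from $p$ and the parameters. So sets of positions and positional strategies are finite tuples of subsets of $\mathbb N$.

By (F3), the winning positions are MSO-definable, and this defines $A^*(p)$. Applying (F3) also to the game restricted by $\sigma$, we can express that $\sigma$ wins from all winning positions. Such a $\sigma$ exists for all values of $p$ and the parameters, and (F2) selects one. Finally, $A_\sigma(c,i)$ is MSO-definable by reachability along the moves of $\sigma$ without jumps. ∎

*Proof of Thm. 1.* We use induction on the number of nodes plus edges of $\Pi$. Deleting nodes or edges does not increase the loop width.

*Case 1: $\Pi$ has no edges.* All transitions enter sinks. If $\gamma$ is the disjunction of the guards from $q$ to $\top$, then $W_q$ is $\forall X\exists Y\gamma$, with $\overline V$ renamed to $V$. Over $\mathbb N$, the controller picks the lexicographically least suitable $Y$. Over linear arithmetic, it uses a definable Skolem function.

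*Case 2: $\Pi$ has an edge but is not strongly connected.* Take a non-empty proper set $N$ of nodes that no edge leaves. By induction, solve the part of $\mathcal A$ that is mapped into $N$.

In the remaining part, replace each transition $(q,\gamma,q')$ with $h(q')\in N$ by $(q,\gamma\wedge W_{q'},\top)$ and $(q,\gamma\wedge\neg W_{q'},\bot)$. Here $W_{q'}$ speaks about current values, so (P1) is preserved. Solve this automaton by induction.

A winning strategy only reaches winning configurations, and the parity condition ignores finite prefixes. So the replacement does not change the winning regions. The controller runs the second controller until the play enters $N$, and the first from then on.

*Case 3: $\Pi$ has an edge and is strongly connected.* Choose $n$ by Lem. 1. Applying the induction hypothesis to $\mathcal B$ gives definitions of the $\Phi_q$ and, where claimed, a controller with parameter $A$. Lem. 2 and 3 then define the winning regions of $\mathcal A$.

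The controller implements the strategy in the proof of Lem. 2. It runs the controller of $\mathcal B$ and restarts it after each finished segment. Additional registers store the position $(c,i)$ at which the current segment began and the largest priority seen since. The parameter $A$ is replaced by the definition of $A^*(p)$ in the first segment, and afterwards by the definition of the promise that Lem. 3 assigns to $(c,i)$. ∎

Part (2) is not specific to arithmetic. It shows that LTLf realizability at loop width at most 1 is decidable over every structure with a decidable MSO theory, for instance strings with the prefix order and the operations that append a letter [20].

## 4 Decidability

In this section a pattern has a *root* without live variables, from which all nodes are reachable and to which $h$ maps $q_0$. A $(\Pi,\Gamma)$-*instance* is a property over $\Gamma$, together with an automaton for it that follows $\Pi$ and whose guards are Boolean combinations of atoms over $\Gamma$. To apply the result below to a given property, one builds an automaton for it and tests the loop width of its own pattern.

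**Theorem 2.** *Let $D\in\{\mathbb Z,\mathbb Q,\mathbb R\}$, let $\Pi$ be a pattern and $\Gamma$ a constraint language. Consider LTLf realizability, bounded LTLf realizability and LTL realizability for $(\Pi,\Gamma)$-instances.*

1. *If $\mathrm{lw}(\Pi)=0$, or if $\mathrm{lw}(\Pi)=1$ and $\Gamma$ is octagonal, then all three problems are decidable, uniformly in $\Pi$ and $\Gamma$. For a realizable instance, a controller definable in linear arithmetic with rounding can be computed.*
2. *In all other cases, all three problems are undecidable.*

We prove (1) first for realizability and then for bounded realizability, and finally turn to (2).

**Realizability.** For loop width 0, Thm. 1(3) applies, and linear arithmetic is decidable.

Let $\mathrm{lw}(\Pi)=1$, let $\Gamma$ be octagonal, and let $D=\mathbb Z$. Identify $\mathbb Z$ with $\mathbb N$ by setting $\hat v=2v$ for $v\ge0$ and $\hat v=-2v-1$ for $v<0$. Once the parities of $\hat v$ and $\hat w$ are fixed, an octagonal atom in $v,w$ becomes an octagonal atom in $\hat v,\hat w$. Over $\mathbb N$, such an atom is equivalent to a combination of difference atoms, since a bound on $\hat v+\hat w$ defines a finite or cofinite set. Congruences become combinations of congruences.

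So all guards are MSO-definable in $(\mathbb N,<)$. By Thm. 1(1) and (F1), realizability is decidable. Translating back, the winning regions and the controller are given by Boolean combinations of octagonal atoms and congruences.

The dense domains reduce to this case by the next lemma, which is proved in the appendix.

**Lemma 4.** *Let $\mathcal A$ be an automaton over $\mathbb Q$ or $\mathbb R$ with octagonal guards that follows $\Pi$. One can compute an automaton $\mathcal A'$ over $\mathbb Z$ with octagonal guards and the same priorities that follows $\Pi$, such that the agent wins $\mathcal A$ (boundedly) iff she wins $\mathcal A'$ (boundedly). A controller for $\mathcal A'$ in linear arithmetic yields one for $\mathcal A$ in linear arithmetic with rounding.*

**Bounded realizability.** We reduce this problem to realizability in a non-standard model.

**Lemma 5.** *Let $\mathcal A$ be a reachability automaton with first-order guards over $M$, and let $M^*$ be an $\omega$-saturated elementary extension of $M$. The agent wins boundedly over $M$ iff she wins over $M^*$.*

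*Proof.* As in [28], let the first-order formula $\mathit{Win}_m(q)$ say that she can force $\top$ within $m$ rounds. Suppose a configuration over $M^*$ satisfies no $\mathit{Win}_m$. Then for each $m$ the environment has a move after which all replies lead outside $\mathit{Win}_m$. The formulas increase with $m$, so by saturation a single move works for all $m$. Repeating this, the environment avoids $\top$ forever.

Hence the agent wins over $M^*$ iff some sentence $\mathit{Win}_m(q_0)$ holds in $M^*$, or equivalently in $M$. ∎

The requirements on guards are first-order statements, so $\mathcal A$ is also an automaton over $M^*$ that follows $\Pi$.

For loop width 0, Thm. 1(3) gives one first-order sentence that expresses realizability in both $M$ and $M^*$. So realizability and bounded realizability coincide.

For loop width 1 and octagonal $\Gamma$, the reductions above give first-order guards over the structure $M$ formed by $(\mathbb N,<)$ and the residue classes modulo some $d$. Let $M^*$ consist of $\mathbb N$ followed by copies of $\mathbb Z$ that are ordered like $\mathbb Q$, all coloured by residues. The theory of $M$ eliminates quantifiers down to colours, order and finite distances (including distances from 0). It follows that $M^*$ is an $\omega$-saturated elementary extension.

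Among countable coloured linear orders, $M^*$ is characterised by an MSO sentence. The sentence says that the order is discrete with a first and no last element, that the colours cycle starting from 0, and that the classes of elements at finite distance are densely ordered with no last class. By (F4), the MSO theory of $M^*$ is decidable. Thm. 1(2) and Lem. 5 now decide bounded realizability. This proves Thm. 2(1).

**Undecidability.** Suppose $\Gamma$ is not octagonal. With an auxiliary variable of value 0, one of its atoms then expresses $t'=\lambda t$ for a fixed rational $\lambda$ with $|\lambda|>1$. Indeed, take a non-octagonal form. If two coefficients differ in absolute value, put $t$ and $t'$ in these places, in a suitable order. Otherwise there are at least three coefficients, and two are equal; put $t$ in both these places and $t'$ in a third. Fill all other places with the auxiliary variable.

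A *register game* is a finite program whose registers start at 0. It can add a constant to a register, test a register for zero, let either player choose between two branches, accept, and reject. If $\Gamma$ is not octagonal, it can also multiply or divide a register by $\lambda$. A strategy is *integral* if the registers hold integers in all its plays.

The next lemma, proved in the appendix, says that a pattern of loop width $w$ can carry $w$ registers.

**Lemma 6.** *Let $\mathrm{lw}(\Pi)\ge w\ge1$. From a register game with $w$ registers one can compute a $(\Pi,\Gamma)$-instance $\psi$ with the following features. It has the same winning plays in LTLf and in LTL. If the agent can force acceptance by an integral strategy, $\psi$ is boundedly realizable. If the environment can prevent acceptance by an integral strategy, $\psi$ is unrealizable.*

A two-counter machine is a register game with two registers. So Lem. 6 proves Thm. 2(2) whenever $\mathrm{lw}(\Pi)\ge2$. In the remaining case, $\mathrm{lw}(\Pi)=1$ and $\Gamma$ is not octagonal. It is settled by Lem. 6 together with the following.

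**Lemma 7.** *Let $\Gamma$ be non-octagonal. From a two-counter machine one can compute a register game with one register such that the agent can force acceptance if the machine halts, and the environment can prevent it otherwise. Both strategies are integral.*

*Proof.* *Tests.* Suppose a subroutine decides a property of the register value but destroys that value. We can still branch on the property. The agent claims the answer. The environment either lets the program proceed with this answer, or challenges it. After a challenge, the subroutine runs, and the game accepts if it confirms the claim and rejects otherwise.

Subroutines may contain such tests themselves, nested to a fixed depth. By induction on this depth, a truthful agent wins after any challenge, and an environment that challenges exactly the false claims wins after any false claim. Under either strategy, the program never proceeds with a false answer. In particular, we can test the residue of a non-negative value modulo a constant, by counting down.

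*An expanding function.* Choose an even power $\lambda^r\ge2$. Write it as $a/b$, where $a$ and $b$ are the $r$-th powers of the numerator and denominator of $\lambda$. For $n\in\mathbb N$ let $f(n)=\lceil an/b\rceil$. Then
$$f(0)=0,\qquad f(n+1)\ge f(n)+2.$$
We represent $n$ by the register value $bn$. To apply $f$, multiply $r$ times by $\lambda$, and then add 1 until the value is divisible by $b$.

A number $m$ lies in the image of $f$ iff $bm\bmod a<b$. In that case we apply $f^{-1}$ by subtracting this residue and dividing $r$ times by $\lambda$. All intermediate values are integers.

*Pairs.* Let $e_k=f^{k+1}(1)$, and encode the counter values $k,l$ by
$$\langle k,l\rangle=f^{l}(e_k+1).$$
Neither 1 nor $e_k+1$ lies in the image of $f$. So a number $n\ge1$ can be decoded as follows. Apply $f^{-1}$ as often as possible, and subtract 1. If the result is 0, then $n$ is not a code. Otherwise apply $f^{-1}$ as often as possible once more. The number $n$ is a code iff this second phase takes at least one step and ends in 1. The two phases then take $l$ and $k+1$ steps. This subroutine provides tests for being a code, for $l=0$ and for $k=0$.

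For $k\ge1$ we have $e_k+1<f(e_{k-1}+1)$. Also $e_0+1<e_1$, because $e_0\ge2$. Applying powers of $f$ to these inequalities gives, for every $m$,
$$e_m<\langle m,0\rangle<\langle m-1,1\rangle<\dots<\langle0,m\rangle<e_{m+1}.$$
So $\langle k+1,l\rangle$ and $\langle k,l+1\rangle$ are consecutive codes. The program can move from either to the other by changing $n$ in unit steps until it meets a code.

To increment or decrement $l$, apply $f$ or $f^{-1}$. To increment $k$, apply $f$ and move to the previous code. To decrement $k$, move to the next code and apply $f^{-1}$. The program sets $n=\langle0,0\rangle$, simulates the machine, and accepts when the machine halts. ∎

This completes the proof of Thm. 2.

**Complexity.** One-counter games can be solved in exponential space [17]. The next result, proved in the appendix, shows that loop width 1 is much more powerful, and that the high cost of using MSO cannot be avoided in general.

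**Theorem 3.** *LTLf realizability over $\mathbb Z$, for difference atoms and loop width 1, has no elementary algorithm when the pattern is part of the input.*

**Bounded lookback.** Take a path in the AND-OR-graph of a property, and join two values if they occur in a common literal along it. The property has *$K$-bounded lookback* if, after equalities are collapsed, no graph obtained in this way has a simple path of length greater than $K$. By [28, Thm. 6], synthesis for such properties over linear integer arithmetic would be solvable. In a game, however, a comparison need not be made in order to constrain a player. It is enough that the opponent could demand it.

**Theorem 4.** *Realizability is undecidable for LTLf properties over $\mathbb Z$ with difference atoms and 1-bounded lookback.*

*Proof.* Take a two-counter machine that makes at least one step. The agent's triples $y=(y_0,y_1,y_2)$ and $z=(z_0,z_1,z_2)$ hold its current and previous configuration, each consisting of an instruction number and two counters. The environment controls $x$. Let $\mathit{Init}$ fix $z$ and $y$ to the first two configurations. Let $\mathit{Step}(z,y)$ describe one step, using unary atoms and atoms $y_i-z_i=c$. Consider
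$$\mathit{Init}\wedge\mathsf X\Big(\big(x\ne1\wedge\textstyle\bigwedge_i z_i=\overline y_i\big)\ \mathsf U\ \big((x=1\wedge\mathit{Step}(\overline z,\overline y))\vee(x\ne1\wedge\overline y_0=\mathit{halt})\big)\Big).$$
If the machine halts, the agent wins by simulating it. Otherwise the environment wins by playing $x=1$ exactly after the first incorrect step.

Apart from $\top$ and $\bot$, the only node on a cycle of the AND-OR-graph is that of the until-formula, together with one OR-node. The labels on this cycle are $x\ne1\wedge\overline y_0\ne\mathit{halt}$ and $\bigwedge_i z_i=\overline y_i$. They contribute only equalities, which are collapsed. The step into $\top$ or $\bot$ adds at most one edge for each index $i$, and values with different indices are never joined. So all simple paths have length at most 1. ∎

This is why loop width counts the values that are remembered, and not the comparisons that occur on a trace. The argument uses an opponent, and does not affect results on bounded lookback for satisfiability or monitoring.

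## 5 Conclusion

For classes of arithmetic properties given by a pattern and a constraint language, loop width and the coefficients determine whether synthesis with lookback is decidable. Width 0 admits all of linear arithmetic, but only bounded strategies. Width 1 admits exactly the octagonal languages, and there the restriction to bounded realizability can be lifted. At width 2, difference constraints are already undecidable.

Two directions remain open. First, our patterns allow all live values to be compared with each other. Patterns that also restrict the comparable pairs may yield further decidable classes, provided they account for the threats behind Thm. 4. Second, Thm. 1 computes exact winning regions for subgames of width 1, and could serve as an acceleration step in general solvers such as [16]. In view of Thm. 3, it would be useful to identify subclasses on which this step is efficient.

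## A Proofs

**Proof of Lem. 4.** After scaling all values by a positive integer, every atom reads $\pm t\pm t'\odot c$ or $\pm t\odot c$ with $c\in\mathbb Z$. Write $v=[v]+\{v\}$, where $[v]\in\mathbb Z$ and $\{v\}\in(-\frac12,\frac12]$. The *shape* of a tuple is the order type, with ties, of $0$, $\pm\frac12$ and the numbers $\pm\{v\}$ for its entries $v$. There are finitely many shapes of each length, and they have two properties.

(a) Given the shape, each atom is equivalent to an octagonal constraint on the integer parts. Indeed, the shape determines how $\pm\{t\}\pm\{t'\}$ compares with $-1$, $0$ and $1$.

(b) If a tuple has shape $s$ and the shape $s'$ extends $s$, then the tuple extends to one of shape $s'$, with arbitrary new integer parts. Indeed, the fractional parts of any two tuples of shape $s$ are related by an increasing, odd, piecewise linear bijection of $[-\frac12,\frac12]\cap D$.

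The non-sink states of $\mathcal A'$ are the pairs $(q,s)$, where $s$ is a shape of the previous values of $L(h(q))$. Such a state has priority $\Omega(q)$. The variables now hold integer parts, and each player gets one more variable without lookback. With it, the environment names an extension $s_1$ of $s$ to $X$, and the agent names an extension $s_2$ of $s_1$ to $Y$. An illegal name is read as a fixed legal one.

For each $s_2$ and each transition $(q,\gamma,q')$ there is a transition from $(q,s)$. Its guard says that $s_2$ was named and that the translation of $\gamma$ by (a) holds. Its target is $q'$, paired with the restriction of $s_2$ to the current values of $L(h(q'))$ if $q'$ is not a sink. Every shape can be combined with all integer parts. Hence the new guards are exclusive and exhaustive, and (P1) and (P2) are preserved.

Given a strategy for $\mathcal A'$, the agent passes it the integer parts and shape of each move of the environment, and realises its answer by (b). A definable Skolem function does the latter, so controllers transfer. Given a strategy for $\mathcal A$, she realises each move of the environment by (b), and reports the integer parts and shape of the answer. In both directions, corresponding plays visit the same states of $\mathcal A$. ∎

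**Proof of Lem. 6.** Take a closed walk $\rho$ of width at least $w$. At each node $n$ of $\rho$, the set $F(n)=L(n)\setminus K(\rho)$ has at least $w$ elements.

*Holders.* We assign to each register a variable that holds it. Start with $w$ distinct members of $F(n)$ at some position of $\rho$, and move backwards around $\rho$ repeatedly. When passing backwards over an edge $e\colon n\to n'$, a register whose holder at $n'$ lies in $K(e)$ retains this holder, which belongs to $F(n)$. Every other register is *renewed* on $e$. It receives as its holder at $n$ some member of $F(n)$ that no other register uses.

Eventually a position of $\rho$ recurs with the same holders. This gives a closed walk $\rho'$ through all edges of $\rho$, with a consistent assignment of holders. Every register is renewed somewhere on $\rho'$, since otherwise its holder would lie in $K(\rho)$.

*The automaton.* It walks from the root to $\rho'$ and then around $\rho'$ forever, storing its position and the current instruction in its state. On each edge $e$ it prescribes the values of all pattern variables:

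- a variable in $K(e)$ retains its value;
- the new holder of a renewed register receives the previous value of its old holder;
- all other pattern variables are 0.

The auxiliary variable belongs to the environment and is prescribed to be 0. So all registers are 0 when $\rho'$ is reached.

An update instruction waits for the next renewal of its register, and is applied to the value that is handed over there. A zero test reads the previous value of the holder. A choice reads a further variable of the choosing player. Acceptance leads to $\top$ and rejection to $\bot$. If the environment violates a prescription, the automaton moves to $\top$. If only the agent does, it moves to $\bot$. These two rules take precedence.

This reachability automaton follows $\Pi$ and uses only forms in $\Gamma$. Prescribed values depend only on the state and on previous values, so each player can comply as long as the registers hold integers. Integral strategies therefore transfer from the register game. If the agent can force acceptance there, then by König's lemma she needs only boundedly many instructions. Each instruction takes boundedly many rounds.

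*The property.* Number the transitions, and give the agent a further variable $z$ with which she must name the transition taken; otherwise the automaton moves to $\bot$. She moves second, so she can always do this. For $t=(q,\gamma,q')$ with $q'\ne\bot$, put
$$\theta_t=\begin{cases}z=t\wedge\gamma&\text{if }q'=\top,\\ z=t\wedge\gamma\wedge\mathsf X\bigvee_{t'\text{ leaves }q'}z=t'&\text{otherwise.}\end{cases}$$
Under both semantics, the modified automaton is an automaton for
$$\psi=\Big(\bigvee_{t\text{ leaves }q_0}z=t\Big)\wedge\Big(\big(\bigvee_t\theta_t\big)\ \mathsf U\ \big(\bigvee_{t\text{ enters }\top}\theta_t\big)\Big).$$
At the first instant only the guards leaving $q_0$ matter, and they have no lookback. ∎

**Proof of Thm. 3.** We use a yardstick construction in the style of [24]. Let $T_0=2$ and $T_{k+1}=T_k2^{T_k}$. We define predicates $\mathit{Dist}_k(o,y)$ that express $y=o+T_k$. For $k=0$ this is an atom.

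Given $\mathit{Dist}_k$, we define three predicates by recursion on $z$. They are false for $z<o$, and for $z\ge o$ they satisfy
$$\begin{aligned}
\mathit{Start}(o,z)&\iff z=o\vee\mathit{Start}(o,z-T_k),\\
\mathit{Carry}(o,z)&\iff\mathit{Start}(o,z)\vee\big(\mathit{Carry}(o,z-1)\wedge\mathit{Bit}(o,z-1)\big),\\
\mathit{Bit}(o,z)&\iff\mathit{Bit}(o,z-T_k)\oplus\mathit{Carry}(o,z-T_k).
\end{aligned}$$
Here $R(o,z-T_k)$ abbreviates $\exists z'<z\,(\mathit{Dist}_k(z',z)\wedge R(o,z'))$.

Cut $[o,\infty)$ into rows of length $T_k$. In row $r$, the predicate $\mathit{Bit}$ spells $r\bmod2^{T_k}$ in binary, least significant bit first. So $o+T_{k+1}$ is the least $z>o$ with
$$\mathit{Start}(o,z)\wedge\mathit{Carry}(o,z-1)\wedge\mathit{Bit}(o,z-1).$$
This defines $\mathit{Dist}_{k+1}$.

Now take a deterministic Turing machine whose configurations on inputs of length $n$, including end markers, fit into $T_n$ cells. Write its configurations in consecutive rows of length $T_n$. The first row is definable from the input and $\mathit{Dist}_n$. Every later symbol, at position $z$, is determined by the symbols at $z-T_n-1$, $z-T_n$ and $z-T_n+1$. So one more group of recursive predicates defines the computation, and acceptance says that an accepting state occurs somewhere. All definitions together have polynomial size.

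The usual evaluation game for these definitions is a reachability automaton with difference guards. Its states are subformulas with a polarity. The live variables are the free variables, together with $o$ inside a group of recursive predicates. They belong to the agent, who loses unless she maintains them correctly and copies the values that the environment chooses. Every play is finite, since each call either decreases $z$ while keeping $o$, or moves to an earlier definition. So the agent wins iff the machine accepts.

A closed walk stays within one group of mutually recursive predicates. It keeps $o$, and it passes through the entry of a predicate, where only $o$ and $z$ are live. Hence the loop width is 1. The last step of the proof of Lem. 6 supplies a property of polynomial size. By the space hierarchy theorem, no elementary algorithm decides these instances. ∎
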